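\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\waxp}{\mathsf{WAXp}}

\begin{document}

\title{Feature Relevancy \& Independent Sets:\\
  One Short Proof of NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Feature Relevancy \& Independent Sets}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
  A feature is relevant for the prediction of a classifier if it belongs
  to some minimal set of features that suffices for that prediction.
  Huang, Cooper, Morgado, Planes and Marques-Silva proved that deciding
  relevancy is NP-complete for monotonic classifiers and for free binary
  decision diagrams, using a different reduction from satisfiability for
  each family.
  This paper obtains both hardness results from one reduction from
  Independent Set. The reduction uses the vertices of the graph as
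  features, adds a single target feature, and is verified in one
  paragraph.
  The diagrams it produces are ordered, so the result extends to ordered
  binary decision diagrams and to sentential decision diagrams.
\end{abstract}

\section{Introduction} \label{sec:intro}

Formal approaches to explainable AI justify the prediction of a machine
learning (ML) classifier with a minimal set of features whose values
force that prediction~\cite{shih18,ignatiev19}. One prediction can have
exponentially many such explanations. To learn whether a sensitive
feature can take part in explaining a decision, it is therefore not
enough to inspect one of them. The feature relevancy problem asks whether
a given feature appears in at least one.

The main theorem of Huang et al.~\cite{huang23} is that this problem is
NP-complete for monotonic classifiers and for free binary decision
diagrams (FBDDs), and hence for d-DNNF circuits, although a single
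explanation is easy to find in all these cases. Membership in NP is
routine. The work lies in the hardness proofs, which are two separate
reductions from SAT.

This paper replaces both reductions with one observation. Add an isolated
vertex $t$ to a graph, and consider the independent sets with at most $k$
vertices. A maximal set of this kind can leave out $t$ only if it has no
room for $t$, that is, only if it already has $k$ vertices. The
complements of these maximal sets are the explanations of a monotonic
classifier, and also of a small decision diagram, and both hardness
results follow. The diagram is in fact an ordered binary decision diagram
(OBDD), a case that is not covered in~\cite{huang23} and is mentioned as
open in~\cite{capdevielle25}.

Section~\ref{sec:prelim} fixes the notation, and
Section~\ref{sec:theory} contains the proofs. Section~\ref{sec:relw}
compares them with earlier arguments and credits the ideas they use.
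Section~\ref{sec:conc} concludes.

\section{Preliminaries} \label{sec:prelim}

\subsubsection{Graphs \& complexity.}
The edges of a graph $G=(V,E)$ are two-element subsets of $V$. A set of
vertices is \emph{independent} if it contains no edge. The hardness proof
relies on one external fact, the NP-completeness of \textsc{Independent
Set}~\cite{karp72,garey79}: given $G$ and an integer $k$ with
$1\le k\le|V|$, decide whether $G$ has an independent set of size $k$.

\subsection{Classification Problems}

Let $\F=\{1,\ldots,m\}$ be a set of features, and let $\mathbb{F}$ be the
product of their domains. A classifier computes a non-constant function
$\kappa$ from $\mathbb{F}$ to a finite set of classes. An \emph{instance}
is a pair $(\mathbf{v},c)$ with $\mathbf{v}\in\mathbb{F}$ and
$c=\kappa(\mathbf{v})$.

The classifiers we construct have boolean features and classes $0$ and
$1$. For these, we identify a point $\mathbf{x}\in\{0,1\}^m$ with the set
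$A=\{i\in\F\mid x_i=1\}$, and write $\kappa(A)$. In particular,
$\emptyset$ is the all-zero point.

\subsection{Families of Classifiers}

\subsubsection{Decision diagrams \& d-DNNFs.}
A binary decision diagram is a rooted directed acyclic graph. Each
terminal node is labeled $0$ or $1$, and each other node tests a boolean
variable and has a $0$-edge and a $1$-edge. A point selects a path from
the root, and its class is the label of the terminal reached. The diagram
is an FBDD if no path tests a variable twice. An FBDD is an OBDD if all
its paths respect one linear order of the variables~\cite{wegener00}.

A d-DNNF is a circuit of $\land$ and $\lor$ gates over literals and
constants, in which the inputs of each $\land$ gate mention disjoint sets
of variables, and the inputs of each $\lor$ gate are pairwise
inconsistent~\cite{darwiche02}.

\subsubsection{Monotonic classifiers.}
Suppose that the classes are ordered, and that each domain is ordered and
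has a least and a greatest value. A classifier is \emph{monotonic} if
$\kappa(\mathbf{x})\le\kappa(\mathbf{y})$ whenever
$\mathbf{x}\le\mathbf{y}$ in every coordinate. For boolean features, this
says that $A\subseteq B$ implies $\kappa(A)\le\kappa(B)$. A monotonic
classifier is given by a description, such as a circuit, that can be
evaluated in polynomial time.

\subsection{Formal Explainability}

Given an instance $(\mathbf{v},c)$, a set $\X\subseteq\F$ is a \emph{weak
abductive explanation} (weak AXp) if every point that agrees with
$\mathbf{v}$ on $\X$ has class $c$:
\[
  \waxp(\X)\quad:=\quad
  \forall(\mathbf{x}\in\mathbb{F}).\,
  \Big[\bigwedge\nolimits_{i\in\X}(x_i=v_i)\Big]
  \rightarrow(\kappa(\mathbf{x})=c).
\]
Supersets of weak AXp's are weak AXp's. An \emph{AXp} is a weak AXp that
is minimal under inclusion~\cite{shih18,ignatiev19}.

\begin{example} \label{ex:run}
  Let $\F=\{1,2,3,4\}$, and let $\kappa(A)=1$ iff $|A|>2$, $A=\{1,2\}$ or
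  $A=\{2,3\}$. For the instance $(\emptyset,0)$, a weak AXp is a set that
  has at least two features and meets both $\{1,2\}$ and $\{2,3\}$. The
  AXp's are $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{2,4\}$.
\end{example}

\section{Feature Relevancy: Theory} \label{sec:theory}

This section states the problem, recalls why it is in NP, and then gives
the new hardness proof.

\subsection{Defining Relevancy}

\begin{definition}[Feature Relevancy~\cite{huang23}]
  A feature is \emph{relevant} for an instance if it belongs to some AXp
  of that instance. The feature relevancy problem (FRP) takes a
  classifier, an instance and a target feature $t$, and asks whether $t$
  is relevant.
\end{definition}

In Example~\ref{ex:run}, feature $4$ is relevant, as witnessed by the AXp
$\{2,4\}$.

\subsection{Membership Results}

The upper bound follows the argument of~\cite{huang23}, and is included
for completeness.

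\begin{proposition} \label{prop:np}
  FRP is in NP for monotonic classifiers and for d-DNNFs.
\end{proposition}

\begin{proof}
  Guess a set $\X$ containing $t$. It is an AXp iff $\waxp(\X)$ holds and
  $\waxp(\X\setminus\{j\})$ fails for each $j\in\X$, so it suffices to
  decide $\waxp(\X)$ in polynomial time. Fix the features of $\X$ to
  their values in $\mathbf{v}$. For a monotonic classifier, check that
  the least and the greatest completion both have class $c$. For a
  d-DNNF, conditioning and model counting take polynomial
  time~\cite{darwiche02}, so check that the number of completions of
  class $1$ is $c\cdot2^{m-|\X|}$. \qed
\end{proof}

\subsection{Hardness Results}

Let $G=(V,E)$ and $k$ be an input of \textsc{Independent Set}. Take a new
element $t\notin V$, and let the features be $\F=V\cup\{t\}$, numbered
$1,\ldots,m$ in any order. Define two classifiers on the points
$A\subseteq\F$:
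\begin{align*}
  \kappa_1(A)=1 &\quad\text{iff}\quad
    |A|>k \ \text{ or }\ A \text{ \emph{is} an edge of } G,\\
  \kappa_2(A)=1 &\quad\text{iff}\quad
    |A|>k \ \text{ or }\ A \text{ \emph{contains} an edge of } G.
\end{align*}
Both map $\emptyset$ to $0$ and $\F$ to $1$, so neither is constant.

\begin{proposition} \label{prop:red}
  For each of $\kappa_1$ and $\kappa_2$, feature $t$ is relevant for the
  instance $(\emptyset,0)$ iff $G$ has an independent set of size $k$.
\end{proposition}

\begin{proof}
  Call $S\subseteq\F$ \emph{safe} if $\F\setminus S$ is a weak AXp, that
  is, if every subset of $S$ has class $0$. For either classifier,
  \[
    S \text{ is safe}\quad\text{iff}\quad
    |S|\le k \text{ and } S \text{ contains no edge}.
  \]
  The AXp's are the complements of the maximal safe sets, so $t$ is
  relevant iff some maximal safe set lies within $V$. The safe subsets
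  $S$ of $V$ are the independent sets of $G$ of size at most $k$. If
  $|S|=k$, then $S$ is maximal. If $|S|<k$, then it is not, because $t$
  lies in no edge and so $S\cup\{t\}$ is safe. \qed
\end{proof}

\begin{example}
  The classifier of Example~\ref{ex:run} is $\kappa_1$ for the path with
  edges $\{1,2\}$ and $\{2,3\}$, with $k=2$ and $t=4$. The AXp $\{2,4\}$
  is the complement of the independent set $\{1,3\}$. For $k=3$, the
  AXp's become $\{2\}$ and $\{1,3\}$, and $t$ is irrelevant.
\end{example}

It remains to write down $\kappa_1$ and $\kappa_2$ in polynomial time.

\begin{proposition} \label{prop:obdd}
  FRP is NP-hard for OBDDs, and hence for FBDDs.
\end{proposition}

\begin{proof}
  By Proposition~\ref{prop:red}, it suffices to build an OBDD for
  $\kappa_1$. Read $x_1,\ldots,x_m$ in order, and keep as a \emph{state}
  the set of ones seen so far while it has at most two elements, and only
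  its size afterwards. The state and the value of the next variable
  determine the next state. Since edges have two elements, the final
  state determines $\kappa_1$. Create a node $(i,s)$ for each
  $0\le i\le m$ and each state $s$ possible after $i$ variables, namely a
  subset of $\{1,\ldots,i\}$ of size at most two or an integer from $3$
  to $i$. For $i<m$, this node tests $x_{i+1}$ and leads to the nodes of
  the next states at level $i+1$. For $i=m$, it is a terminal labeled
  with the value of $\kappa_1$. With root $(0,\emptyset)$, this is an
  OBDD for $\kappa_1$ with $O(m^3)$ nodes, built in polynomial time. \qed
\end{proof}

\begin{proposition} \label{prop:mono}
  FRP is NP-hard for monotonic classifiers.
\end{proposition}

\begin{proof}
  The classifier
  $\kappa_2=[x_1+\cdots+x_m>k]\lor\bigvee_{\{i,j\}\in E}(x_i\land x_j)$
  is monotonic, and this expression can be written down and evaluated in
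  polynomial time. Apply Proposition~\ref{prop:red}. \qed
\end{proof}

Together these give the theorem of~\cite{huang23}, extended to OBDDs and
to sentential decision diagrams (SDDs).

\begin{corollary}
  FRP is NP-complete for monotonic classifiers, OBDDs, FBDDs, SDDs and
  d-DNNFs. Hardness holds with boolean features and two classes.
\end{corollary}

\begin{proof}
  An FBDD becomes a d-DNNF when each node that tests $x_i$, with
  successors $f_0$ and $f_1$, is replaced by
  $(\neg x_i\land f_0)\lor(x_i\land f_1)$. An OBDD translates in
  polynomial time into an equivalent SDD, and SDDs are
  d-DNNFs~\cite{darwiche11}. The claims now follow from
  Propositions~\ref{prop:np}, \ref{prop:obdd} and~\ref{prop:mono}. \qed
\end{proof}

\begin{remark}
  The statement in~\cite{huang23} fixes no representation of monotonic
  classifiers, but its proof yields a negation-free formula of depth
  three. The argument above also gives this form. Given a CNF with
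  non-empty clauses, let $V$ be its literal occurrences, let
  $V_1,\ldots,V_k$ be its clauses, and let $E$ join complementary
  occurrences. In $\kappa_2$, replace the threshold by
  $x_t\land\bigwedge_{j}\bigvee_{i\in V_j}x_i$. The safe subsets of $V$
  are now all the independent sets, and $t$ can be added to one of them
  iff it misses some $V_j$. So some maximal safe set omits $t$ iff some
  independent set meets every $V_j$, that is, iff the CNF is satisfiable.
\end{remark}

\section{Related Work} \label{sec:relw}

Relevancy originates in logic-based abduction~\cite{eiter95}. For
classifiers, it is decidable in polynomial time on decision
trees~\cite{huang21,capdevielle25}. The NP-completeness results for
monotonic classifiers, FBDDs and d-DNNFs are due to Huang et
al.~\cite{huang23}, whose proofs are the closest earlier work.

Their reduction for FBDDs gives each clause of a CNF private copies of
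its variables. It chains one family of diagrams to check the clauses, and
a second family to detect inconsistent copies. The two chains are joined
under a test of the target feature, and the explanations are then
analyzed by cases. One chain reads the copies clause by clause and the
other variable by variable, so the diagram is in general not ordered.
Their reduction for monotonic classifiers is a separate one, close to a
construction of~\cite{marquessilva21}, with one feature for each literal.
The proof given here needs no copies of variables and no consistency
check, and it describes all the AXp's outright. One argument serves both
families because the definition of a weak AXp already ranges over the
subsets of $S$. The diagram thus only has to recognize whether its input
is an edge, and never has to search for an edge inside it.

The ingredients have precedents. Encoding a hypergraph in a classifier,
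so that the AXp's are its minimal hitting sets, is a known technique. De
Colnet and Marquis~\cite{decolnet22} relate the two enumeration problems,
and Capdevielle and Cifuentes~\cite[Lemma~11]{capdevielle25} use one
point of the opposite class for each hyperedge, as $\kappa_1$ does. Huang
and van Bremen~\cite{huang26} encode a graph with one added vertex,
adjacent to all the others, in a decision tree. They deduce from the
hardness of counting independent sets that a quantitative form of
relevancy is \#P-hard. Encodings by decision trees leave FRP itself
tractable. The step taken here is to add the size bound, which an OBDD
checks with the textbook counter~\cite{wegener00}, together with an
isolated target that detects when the bound is reached.

A target that matters only when it tips a threshold is familiar from
weighted voting, where deciding whether a player is ever pivotal is
NP-complete~\cite{prasad90,matsui01}. That result offers another short
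route to Proposition~\ref{prop:mono}. It needs weights written in binary,
however, so the diagram that tracks partial sums can be exponentially
large, and the route does not give Proposition~\ref{prop:obdd}.

\section{Conclusions} \label{sec:conc}

This paper derives the NP-hardness of feature relevancy for monotonic,
FBDD and d-DNNF classifiers from a single fact about independent sets of
bounded size. The same proof covers OBDDs and SDDs. Since the features
were numbered arbitrarily, the problem stays hard for classifiers that
have a small OBDD under every variable order.

\end{document}
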